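# When is a classifier separable? Spoiler classes and the reach of performance extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Achanta and Benjamini propose to extrapolate the accuracy of *separable* recognition systems, whose answers nearly agree with a rule that scores each class on its own. How large is this family? We consider i.i.d. classes and any classifier that ignores the order in which they are listed. A class is a *spoiler* if it is not the answer to a query, but deleting it and retraining changes the answer.

We prove that a $k$-class classifier which disagrees with every scoring rule with probability at least $\Delta$ has at least $c\Delta^2-1/k$ spoilers on average, where $c>0$ is absolute. A one-vs-one classifier shows that the exponent 2 is optimal. There is also a threshold at exactly one spoiler. An average of at most $1-\gamma$ forces agreement with some scoring rule with a probability bounded below in terms of $\gamma>0$ alone, while one spoiler permits agreement as low as $O(\log k/k)$. Finally, as $k\to\infty$, a system is separable if and only if some classifier can reproduce its answers, with vanishing error, from pilots that retain the answer and at least half of the classes.

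## 1 Introduction

A face recognizer is usually tested on a few people before it is used on many. Zheng, Achanta and Benjamini (2016) relate the two situations for classifiers that score each class using only that class's data. For these, the expected $k$-class accuracy is the $(k-1)$th moment of a single distribution. They call a system *separable* if it agrees asymptotically with such a scoring rule. Later work (Zheng et al. 2018; Slavutsky and Benjamini 2021) keeps the restriction to scoring rules, and the second paper names its removal as a direction for research.

One might hope to replace this restriction by the behavior that makes a pilot study informative: removing classes that were not chosen should seldom change the choice. This looks much weaker. It allows training data to be pooled in any way, and it says nothing about how the losing classes compare with each other.

We show that it gives no new classifiers. Let $\Delta_k$ be the probability of disagreeing with the best scoring rule, and let $\sigma_k$ be the expected number of spoilers. For i.i.d. classes and a symmetric classifier, we prove the following.

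- $\Delta_k^2\le C(\sigma_k+1/k)$ for an absolute constant $C$ (Theorem 4.1). The exponent is optimal (Theorem 5.1).
- If $\sigma_k\le1-\gamma$ with $\gamma>0$, then $1-\Delta_k\ge\gamma^3e^{-12/\gamma}/64$ (Theorem 4.3). No positive bound independent of $k$ holds at $\gamma=0$ (Theorem 5.2).
- Separability is equivalent to consistency with pilots containing at least half of the classes (Corollary 4.2).

The first two statements involve the classifier only at the adjacent sizes $k$ and $k-1$. Nothing is assumed about its behavior on pairs of classes, from which a ranking would ordinarily be built.

### 1.1 Consistent choice

For a fixed query, a classifier chooses one item from a menu. The absence of spoilers is the axiom of Chernoff (1954). If it holds exactly on all finite menus, the choices maximize a linear order (Sen 1971). Broder and Mitzenmacher (2001) give a related exact characterization of min-wise hashing.

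The closest quantitative result we know is Lemma 1.3 of Fox and Sudakov (2008): a tournament that is $\Delta$-far from transitive has cyclic triangle density $\Omega(\Delta^2)$, and this is sharp. It corresponds to menus of sizes three and two. Theorem 3.2 gives the quadratic bound for every menu size $m\ge3$, with a constant independent of $m$, and our one-vs-one example adapts their construction. Other robust characterizations concern preference aggregation (Mossel 2012) and approximate AND-homomorphisms (Filmus et al. 2020).

We rank classes by their probability of winning. This device, and the majorization behind Lemma 3.4, come from auction theory (Border 1991; Hart and Reny 2015). The same ranking is used for correlated sampling by Bavarian et al. (2016). Lemma 3.3 is an analogue of the footrule inequality of Diaconis and Graham (1977). Lemma 3.1 extends the additive form of the Loomis–Whitney (1949) inequality to cylinders that only approximately cover a set. This differs from the stability question of Ellis et al. (2016), which concerns near equality for exact projections.

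## 2 The recognition model

Each class is stored as a *record* $Z$. It contains the training measurements, the class parameter if that is observed, and an independent uniform ID key in $[0,1]$, which can be used to break ties. Records are i.i.d. with law $\pi$.

A *classifier* is a measurable map $f(y,\mathcal G)\in\mathcal G$, where $y$ is a query and the *gallery* $\mathcal G$ is a finite set of records. The map includes training, so changing $\mathcal G$ means retraining. Put $m=k-1$ and
$$S=\{Z_1,\dots,Z_m\},\qquad \mathcal G=\{Z_0\}\cup S,\qquad W=f(Y,\mathcal G).$$
The query $Y$ comes from the class $Z_0$, and the *impostors* $S$ are independent of $(Y,Z_0)$. We assume nothing else about the distributions.

### 2.1 Distance from scoring rules

**Definition 2.1.** Let
$$\Delta_k=\inf_q\ \Pr[\,W\text{ is not the unique maximizer of }q(Y,\cdot)\text{ on }\mathcal G\,],$$
where $q$ ranges over measurable real functions of a query and a single record. A sequence of systems with $k\to\infty$ is *separable* if $\Delta_k\to0$.

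The rule $q$ may depend on the population and on $k$. Apart from the random keys, this is the definition of Zheng et al. (2016) when the common training size strictly increases from stage to stage, since their scoring rule can then read the stage from its input.

### 2.2 Spoilers

For a fixed proper subset $B$ of $\{0,\dots,m\}$, write $Z_B=\{Z_i:i\in B\}$ and
$$\varepsilon(B)=\Pr[\,W\notin Z_B,\ f(Y,\mathcal G\setminus Z_B)\ne W\,].$$
Let $\varepsilon_d=\varepsilon(\{1,\dots,d\})$ and $\varepsilon_*=\varepsilon(\{0\})$. The expected number of spoilers is then
$$\sigma_k=(k-1)\varepsilon_1+\varepsilon_*.$$
A scoring rule with ties broken by key has $\varepsilon(B)=0$ for every $B$. Leave-one-class-out retraining on held-out queries estimates $\sigma_k$ without bias.

## 3 Selection among impostors

We first omit the true class. Throughout this section, $S$ consists of $m$ i.i.d. records, and a *selector* $g$ chooses a member $G=g(S)$.

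A *ranking* orders records lexicographically by finitely many real statistics, with ties having probability zero. Its quantile $U(z)=\pi\{z':z'\prec z\}$ is uniform under $\pi$. Write $T$ for the top member of $S$, and $h=U^{m-1}$.

The *winning probability* of a record is
$$b(z)=\Pr[G=Z_1\mid Z_1=z].$$
The *ranking of $g$* orders records by $b$, and then by key. By symmetry, for bounded $\varphi$,
$$\mathbf E\varphi(G)=m\mathbf E[b\varphi],\qquad \mathbf E\varphi(T)=m\mathbf E[h\varphi].\tag{1}$$
Functions without an argument are evaluated at $Z\sim\pi$. In particular, $m\mathbf Eb=m\mathbf Eh=1$. We write $\|\varphi\|=m\mathbf E|\varphi|$.

### 3.1 A projection inequality

**Lemma 3.1.** *Let $F$ be an event of probability $a$ in a product of $n\ge1$ probability spaces. For each $i$, let $H_i$ be an event that does not depend on coordinate $i$. Then for every $\kappa\ge0$,*
$$\sum_{i=1}^n\Big(\Pr[H_i\setminus F]+(\kappa+1)\Pr[F\setminus H_i]\Big)\ \ge\ J_n(a):=a\min\{\kappa,\ n(a^{-1/n}-1)\},$$
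*where $J_n(0)=0$.*

**Proof.** Each $J_n$ is concave, vanishes at 0 and 1, and satisfies $J_{n+1}(x)\le J_n(x)\le\min\{\kappa x,1-x\}$. Its slopes therefore lie in $[-1,\kappa]$.

For $n=1$, the event $H_1$ is empty or the whole space, so the sum is $(\kappa+1)a$ or $1-a$.

For $n\ge2$, let $\beta=\Pr[H_n]$, and let $A$ be the conditional probability of $F$ given the last coordinate. By induction, the sum is at least $\mathbf EM(A)$, where
$$M(x)=J_{n-1}(x)+(\beta-x)_++(\kappa+1)(x-\beta)_+.$$
Define
$$L(x)=\begin{cases}xJ_{n-1}(\beta)/\beta+\beta-x,&x<\beta,\\ J_{n-1}(\beta)+\kappa(x-\beta),&x\ge\beta.\end{cases}$$
The function $L$ is convex because $J_{n-1}(\beta)\le\kappa\beta$. We have $M\ge L$, by concavity of $J_{n-1}$ for $x<\beta$ and by its lower slope bound for $x\ge\beta$.

We also have $L\ge J_n$. For $x\ge\beta$ this follows from the upper slope bound. For $0<x<\beta$,
$$\frac{L(x)}x\ge\min\Big\{\kappa,\ (n-1)\beta^{-1/(n-1)}+\frac\beta x-n\Big\}\ge\min\{\kappa,\ nx^{-1/n}-n\}$$
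by the inequality of arithmetic and geometric means. Jensen's inequality now gives $\mathbf EM(A)\ge L(a)\ge J_n(a)$. □

### 3.2 Winning probabilities

Lemma 3.1 implies that a record which rarely wins, and rarely depends on spoilers when it does, must be easy to displace. But there can be only so many displacements, because each gallery has only one winner. The next proof shows that these two requirements leave room only for selectors close to a ranking.

**Theorem 3.2.** *Let $m=nd+1$ for integers $n\ge2$ and $d\ge1$. Let $g$ be a selector on sets of sizes $m$ and $m-d$, let $B$ be a uniformly random $d$-subset of $S$, and put*
$$s=n\Pr[g(S\setminus B)\ne G\mid G\notin B].$$
*Then, for the ranking of $g$,*
$$\Pr[G\ne T]\le14\sqrt s,\qquad m\mathbf Eb^2\ge\tfrac12-48s.$$

For $d=1$, the quantity $s$ is the expected number of spoilers.

**Proof.** *Step 1: a concave weight.* Put
$$\ell(x)=n(x^{-1/n}-1),\qquad c=\frac{2n}{n+1},\qquad w(x)=\frac1{c+\ell(x)},\qquad w(0)=0.$$
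Then $1<c<2$ and $0\le w\le1$. Differentiation gives
$$\frac{xw'(x)}{w(x)}=x^{-1/n}w(x)=\frac1n+\Big(1-\frac cn\Big)w(x).\tag{2}$$
The sign of $w''$ is that of
$$2(1+\ell/n)-(1+1/n)(c+\ell)=(1/n-1)\ell\le0.$$
So $w$ is concave, and $w'\ge w'(1)=c^{-2}\ge1/4$. Set $\varphi(z)=w(b(z))$, which is nondecreasing along the ranking.

*Step 2: counting displacements.* Condition on $Z_1=z$, and divide the other records by index into blocks $B_1,\dots,B_n$ of size $d$. Treat the blocks as coordinates. Let $F=\{G=Z_1\}$ and $H_i=\{g(S\setminus B_i)=Z_1\}$, and put
$$I(z)=\sum_i\Pr[H_i\setminus F],\qquad v(z)=\sum_i\Pr[F\setminus H_i].$$
When $b>0$, Lemma 3.1 with $\kappa=\ell(b)$ gives $b\ell(b)\le I+(\ell(b)+1)v$. Multiplying by $w(b)$ yields
$$b(1-c\varphi)\le\varphi I+v,\tag{3}$$
which also holds when $b=0$.

Write $R=g(S\setminus B)$ and $\lambda=(m-1)/(m-d)$. By symmetry, $m\mathbf Ev=s$ and
$$\begin{aligned}m\mathbf E[\varphi I]&=\frac{nm}{m-d}\,\mathbf E[\varphi(R);R\ne G]\\&=\lambda\,\mathbf E[\varphi(R)\mid G\in B]+n\,\mathbf E[\varphi(R)1_{R\ne G}\mid G\notin B].\end{aligned}\tag{4}$$
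The last term is at most $s$. For $z\in S$, define
$$\Psi_S(z)=c\varphi(z)+\lambda\,\mathbf E\Big[\max_{S\setminus B}\varphi\ \Big|\ S,\ z\in B\Big].$$
Conditioning on $G\in B$ does not change the law of $S$. Hence (1), (3) and (4) give
$$1-2s\le\mathbf E\Psi_S(G).$$

*Step 3: comparison with the top record.* We claim that $\Psi_S(z)\le\Psi_S(T)$ for every $z\in S\setminus\{T\}$. Exchanging $z$ and $T$ turns a uniform block containing $z$ into a uniform block containing $T$. The maximum outside the block can change only if the original block omits $T$, which has probability $1/\lambda$. In that case it falls by at most $\varphi(T)-\varphi(z)$. Since $c\ge1$, the claim follows.

Now apply identity (4), with the same $\varphi$, to the selector that always takes the top record. For this selector the last term vanishes, and $I=n(U^{m-1-d}-U^{m-1})=h\ell(h)$. Therefore
$$1-2s\le\mathbf E\Psi_S(T)=m\mathbf E\big[\varphi h(c+\ell(h))\big]=m\mathbf E\Big[\frac{h\,w(b)}{w(h)}\Big].$$
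Insert the tangent bound $w(b)\le w(h)+w'(h)(b-h)$. By (2) and $m\mathbf Eb=m\mathbf Eh=1$, the right side is at most $1+(1-c/n)\,m\mathbf E[w(h)(b-h)]$. Since $1-c/n\ge1/3$, we obtain
$$\mathbf E\big[w(h(T))-w(h(G))\big]\le6s.\tag{5}$$

*Step 4: the gap below the top record.* Let $T_2$ be the second record in the ranking, and put $\Gamma=w(h(T))-w(h(T_2))$. Given $h(T)=x$, the variable $h(T_2)$ is uniform on $[0,x]$. Concavity gives
$$\Pr[\Gamma\le\theta\mid h(T)=x]\le\frac{\theta}{xw'(x)}.$$
The density of $h(T)$ is at most $m/(m-1)\le3/2$. Substituting $x=u^n$,
$$\int_0^1\frac{dx}{xw'(x)}=n\int_0^1u^{n-2}\big(cu+n(1-u)\big)^2du=\frac{nc^2+2nc}{n+1}+\frac{2n^2}{n^2-1}\le\frac{32}3.$$
Thus $\Pr[\Gamma\le\theta]\le16\theta$. With $\alpha=\Pr[G\ne T]$, inequality (5) gives
$$6s\ge\mathbf E[\Gamma;G\ne T]\ge\int_0^\infty(\alpha-16\theta)_+\,d\theta=\frac{\alpha^2}{32}.$$
This proves the first assertion.

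For the second, (5) and $w'\ge1/4$ give $m\mathbf E[h(h-b)]\le24s$. Now use $b^2\ge h^2-2h(h-b)$ and $m\mathbf Eh^2=m/(2m-1)\ge1/2$. □

### 3.3 Properties of rankings

**Lemma 3.3.** *Any two rankings satisfy $\Pr[T\ne T']\le\|h-h'\|$.*

**Proof.** Suppose $T\ne T'$ and $U'(T)<U(T')$. Then the record $Z_i$ with the largest $U$ has a competitor whose $U$ exceeds $U'(Z_i)$. This event has probability $m\mathbf E(h-h')_+$. The remaining case is symmetric and contributes at most $m\mathbf E(h'-h)_+$. □

**Lemma 3.4.** *For any selector and any event $D$ of probability $x$,*
$$\mathbf E[b(G);D]\le x-x^2/2+1/m.$$

**Proof.** Use the ranking of $g$. Since $U(G)$ has no atoms, the left side is maximized by an event $D=\{U(G)>u\}$ of probability $x$. Take this $D$, and put $\varphi=b1_{U>u}$ and $D^*=\{U(T)^m>1-x\}$.

For each upper set $A$ of the ranking,
$$\Pr[G\in A,D]\le\min\{\Pr[T\in A],x\}=\Pr[T\in A,D^*].$$
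Integrating over the level sets of $\varphi$ gives
$$m\mathbf E\varphi^2=\mathbf E[\varphi(G);D]\le\mathbf E[\varphi(T);D^*]=m\mathbf E[\varphi h;U^m>1-x].$$
By Cauchy–Schwarz,
$$\mathbf E[b(G);D]=m\mathbf E\varphi^2\le m\mathbf E[h^2;U^m>1-x]=\mathbf E[h(T);D^*].$$
Finally, $h\le U^m+1/m$, and $U(T)^m$ is uniform. □

## 4 Lower bounds for recognition systems

### 4.1 The quadratic bound

Given the query, the true class and the impostors can have mutually singular laws. Conditioning on the true class is not enough, because the resulting ranking could depend on it. We need one score that handles all records without knowing which is correct.

**Theorem 4.1.** *There is an absolute constant $C$ such that, in the model of Section 2, for $k=nd+2$ with integers $n\ge2$ and $d\ge1$,*
$$\Delta_k^2\le C\big(n\varepsilon_d+\varepsilon_1+\varepsilon_*+1/k\big).$$
*In particular, taking $d=1$, every classifier with $k\ge4$ satisfies*
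$$\sigma_k\ge\Delta_k^2/C-1/k.$$

**Proof.** For each query $y$, apply the notation of Section 3 to the selector $g=f(y,\cdot)$ on sets of size $m=k-1$. We use the score $q(y,z)=U(z)$, which ranks a record by its chance of winning against $k-2$ random records. Almost surely this score has no ties, and it chooses $T$ if $T\succ Z_0$ and $Z_0$ otherwise.

Condition on $Y=y$ and $Z_0=z_0$. All probabilities below, including the $\varepsilon$'s, are conditional. Put
$$\delta=n\varepsilon_d+\varepsilon_1+\varepsilon_*+1/k.$$
By Jensen's inequality, it suffices to show that $q$ disagrees with $f$ with probability $O(\sqrt\delta)$. We may assume $\delta\le1$. All implied constants are absolute. Define
$$t=b(z_0),\qquad p=\Pr[W=z_0],\qquad D=\{W=G\},$$
$$a(z)=\Pr[W=Z_1\mid Z_1=z],\qquad r(z)=\Pr[W=z_0\mid Z_1=z].$$
Deleting $Z_m$ changes the answer with probability at most $\varepsilon_1+1/m$. Hence
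$$|t-p|=O(\delta),\qquad \Pr[D]=1-p-\varepsilon_*=1-t+O(\delta).\tag{6}$$
The variables $r(Z_i)-p$ are mutually orthogonal projections of $1_{W=z_0}$, so
$$\mathbf Er=p,\qquad\operatorname{Var}(r)\le1/m.\tag{7}$$

*Step 1: an auxiliary selector.* Give each impostor a fresh uniform label $\xi$. On a set of labeled impostors, let $g'$ run $f$ with $z_0$ added. If an impostor wins, $g'$ returns it. If $z_0$ wins, $g'$ returns the impostor with the largest label.

Suppose that deleting a block which omits the choice of $g'$ changes that choice. Then the block also omits $W$, and deleting it changes the answer of $f$. Thus $g'$ satisfies Theorem 3.2 with
$$s\le\frac{m}{m-d}\,n\varepsilon_d\le2\delta.$$
Mark the objects belonging to $g'$ by primes. Its winning probability is $b'(z,\xi)=a(z)+r(z)\xi^{m-1}$, and the theorem gives
$$\Pr[G'\ne T']=O(\sqrt\delta),\qquad\|b'-h'\|\le2\Pr[G'\ne T']=O(\sqrt\delta).\tag{8}$$
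Its second assertion gives
$$\tfrac12-O(\delta)\le m\mathbf E(b')^2=m\mathbf Ea^2+2\mathbf E[ar]+\frac m{2m-1}\mathbf Er^2.$$
Using $\mathbf E[ar]\le1/m$, (6) and (7), we obtain
$$m\mathbf Ea^2\ge(1-t^2)/2-O(\delta).\tag{9}$$

*Step 2: locating the true class in the ranking.* Let $a_D(z)=\Pr[W=G=Z_1\mid Z_1=z]$. Then $a_D\le\min\{a,b\}$ and $\|a-a_D\|=\varepsilon_*$. Consequently
$$\mathbf E[b(G);D]=m\mathbf E[ba_D]\ge m\mathbf Ea_D^2\ge m\mathbf Ea^2-2\varepsilon_*.$$
For an event $H$, put $V(H)=\mathbf E[b(G)-t;H]$. By (6) and (9),
$$V(D)\ge(1-t)^2/2-O(\delta).$$
On the other hand, Lemma 3.4 shows that every event $H$ satisfies
$$V(H)\le\frac{(1-t)^2}2-\frac{(\Pr[H]-1+t)^2}2+\frac1m.$$
Let $D_0=\{G\succ z_0\}$. We have $b(G)\ge t$ on $D_0$ and $b(G)\le t$ off it. So both $V(D\cup D_0)$ and $V(D\cap D_0)$ are at least $V(D)$. Both events therefore have probability $1-t+O(\sqrt\delta)$, and
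$$\Pr[D\triangle D_0]=O(\sqrt\delta).\tag{10}$$

*Step 3: identifying the auxiliary ranking.* Let $A=\{z:z\succ z_0\}$. Define another ranking of labeled records, marked by double primes. Records in $A$ lie above all others and are ordered by $\prec$. The rest are ordered by $\xi$. The function
$$\varphi(z,\xi)=b(z)1_A(z)+t\,\xi^{m-1}1_{A^c}(z)$$
is nondecreasing along this ranking.

This function is close to $b'$. Indeed,
$$\|b1_A-a\|\le\Pr[D\triangle D_0]+\varepsilon_*,$$
and, since $t\pi(A)\le\mathbf Eb=1/m$, (7) gives
$$\|(t1_{A^c}-r)\xi^{m-1}\|=\mathbf E|t1_{A^c}-r|\le1/m+|t-p|+m^{-1/2}.$$
Together with (6), (8) and (10), these bounds imply $\|\varphi-h'\|=O(\sqrt\delta)$.

The variables $h'$ and $h''$ have the same law, and $h''$ is ordered like $\varphi$. Monotone coupling minimizes $L^1$ distance, so $\|\varphi-h''\|\le\|\varphi-h'\|$. Hence $\|h'-h''\|=O(\sqrt\delta)$. Lemma 3.3 and (8) now give
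$$\Pr[G'\ne T'']=O(\sqrt\delta).\tag{11}$$

*Step 4: the two possible answers.* If $T\succ z_0$, then $T''=T$. When also $G'=T''$, we have $W=T$ unless $W=z_0$ and $T$ has the largest label. That exception has probability at most $1/m$. By (11),
$$\Pr[T\succ z_0,\ W\ne T]=O(\sqrt\delta).$$
If $T\prec z_0$, then $D_0$ fails. By (10),
$$\Pr[T\prec z_0,\ W\ne z_0]\le\Pr[D\setminus D_0]+\varepsilon_*=O(\sqrt\delta).$$
These two events cover all disagreements. □

### 4.2 Consistency with a pilot

A small spoiler count is sufficient for separability but is not necessary. Changing a scoring rule's answer on a fraction $k^{-1/2}$ of its $k$-class inputs preserves separability and creates order $\sqrt k$ spoilers on average. Deleting large blocks gives a condition that is also necessary.

Allow the pilot to use any classifier it likes, and define
$$\rho_k=\inf\ \max_{|B|\le k/2}\varepsilon(B).$$
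The infimum is over all ways of redefining $f$ on galleries with fewer than $k$ records.

**Corollary 4.2.** *In the model of Section 2, for $k\ge4$ and an absolute constant $C'$,*
$$\rho_k\le\Delta_k\le C'\sqrt{\rho_k+1/k}.$$
*Thus a sequence of systems with $k\to\infty$ is separable if and only if $\rho_k\to0$.*

**Proof.** For the first inequality, use a scoring rule $q$ on all smaller galleries. Deleting losing classes cannot change the answer when $W$ uniquely maximizes $q$.

For the second, fix any definition of $f$ on smaller galleries. If $k$ is even, apply Theorem 4.1 with $n=2$.

If $k$ is odd, first delete $Z_m$. This changes the answer with probability at most $\varepsilon_1+1/m$. The reduced gallery therefore has deletion probabilities
$$\tilde\varepsilon(B)\le\varepsilon(B\cup\{m\})+\varepsilon_1+1/m.$$
Apply Theorem 4.1 to it with $n=2$. All the sets $B\cup\{m\}$ that are needed have size at most $k/2$. The resulting score has no ties, and ranks $Z_m$ first with probability at most $1/m$. Restoring $Z_m$ thus adds at most $\varepsilon_1+2/m$ to the disagreement probability. □

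### 4.3 Fewer than one spoiler

Theorem 4.1 is informative when $\sigma_k$ is small. Some agreement with a scoring rule persists all the way up to one spoiler.

**Theorem 4.3.** *In the model of Section 2, if $k\ge3$ and $\sigma_k\le1-\gamma$ for some $\gamma\in(0,1]$, then*
$$1-\Delta_k\ge\gamma^3e^{-12/\gamma}/64.$$

**Proof.** Put $\kappa=12/\gamma$ and $\theta=\gamma e^{-\kappa}/8$. Condition on $(y,z_0)$, and define $a$, $b$ and $G$ as in Theorem 4.1. Split the conditional expected spoiler count as $s=s_1+s_2+s_3$. Here $s_1$ counts impostor spoilers when $W\ne z_0$, $s_2$ counts $z_0$ as a spoiler, and $s_3$ counts spoilers when $W=z_0$.

Given $Z_1=z$, apply Lemma 3.1 to $F=\{W=Z_1\}$ and $H_j=\{f(y,\mathcal G\setminus\{Z_j\})=Z_1\}$ for $2\le j\le m$. Define $I$ and $v$ from these events as before. Since $n(a^{-1/n}-1)\ge\log(1/a)$ for every $n$, we get
$$a\le v+(I+v)/\kappa\qquad\text{whenever }a\le e^{-\kappa}.$$
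We have $m\mathbf Ev=s_1$. Also $m\mathbf EI\le1+s$, because a deletion changes the answer only if it removes the winner or a spoiler. Hence
$$\Pr[W\ne z_0,\ a(W)\le e^{-\kappa}]\le s_1+(1+2s)/\kappa.$$

The other ways to have $b(W)\le\theta$ are covered by
$$\begin{aligned}
\Pr[W\ne z_0,\ W\ne G]&=s_2,\\
\Pr[W=G,\ a(W)>e^{-\kappa},\ b(W)\le\theta]&\le\theta\,m\pi\{a>e^{-\kappa}\}\le\theta e^\kappa,\\
\Pr[W=z_0,\ b(z_0)\le\theta]&\le\theta+s_3.
\end{aligned}$$
The last bound follows by deleting $Z_m$. Adding and removing the conditioning gives
$$\Pr[b(W)\le\theta]\le\sigma_k+3/\kappa+2\theta e^\kappa\le1-\gamma/2.$$

Shortlist the records with $b>\theta$, a condition that depends only on the record and the query. Their number $N$ satisfies $\mathbf EN\le1+1/\theta\le2/\theta$. By Cauchy–Schwarz, a uniform choice from the shortlist equals $W$ with probability
$$\mathbf E\big[N^{-1};\,b(W)>\theta\big]\ge\frac{(\gamma/2)^2}{\mathbf EN}\ge\frac{\gamma^2\theta}8.$$

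It remains to realize this choice by a score. Divide the range of keys into $L$ equal cells and order the cells at random. Rank records first by membership in the shortlist and then by cell. This gives a uniform choice unless two keys share a cell, which has probability at most $k^2/L$. Some fixed order of the cells does at least as well as the average. Letting $L\to\infty$ proves the theorem. □

## 5 Examples

In both examples the query is independent of the records.

### 5.1 One-vs-one voting

**Theorem 5.1.** *For all integers $L\ge k\ge3$ there are a population and a one-vs-one voting classifier such that, with $\delta=k/L$,*
$$\delta/74\le\Delta_k\le\delta,\qquad\sigma_k\le\delta^2/2,\qquad\rho_k\le\delta^2/2.$$

**Proof.** Let the observed class parameter be uniform on $[0,1]^2$. Its first coordinate places the class in one of $L$ equal bands. Its second gives it one of three equally likely colors.

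In a pairwise contest, the higher band wins. Within a band, different colors beat each other cyclically, and equal colors are compared by key. The classifier returns the class with the most wins, breaking ties by key.

Let $N$ count the classes in the highest occupied band. The answer is one of these classes and depends only on them, so there are at most $N-1$ spoilers. If $N\le2$, the answer wins all its contests and survives any deletion of other classes. Comparing the sum below with an integral gives
$$\Pr[N=j]=\binom kjL^{-j}\sum_{i=0}^{L-1}(i/L)^{k-j}\le\frac{\delta^{j-1}}{j!}.$$
Thus both $\sigma_k$ and $\rho_k$ are at most $\sum_{j\ge3}(j-1)\delta^{j-1}/j!\le\delta^2/2$. Scoring by band shows that $\Delta_k\le\Pr[N\ge2]\le\delta$.

The opposite integral comparison gives
$$\Pr[N=2]\ge\frac\delta2(1-1/L)^{k-1}\ge\frac\delta{2e}.$$
Given $N=2$ and the highest occupied band, its two records are i.i.d. from that band. Three such records have distinct colors with probability $2/9$, and any score must then miss one of their three contests. Every score therefore misses a random contest with probability at least $2/27$. Hence $\Delta_k\ge\delta/(27e)\ge\delta/74$. □

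Letting $k\to\infty$ and then $\delta\to0$ shows that the square-root dependence in Theorem 4.1 and Corollary 4.2 cannot be improved. The same construction shows that the order $\sqrt s$ in Theorem 3.2 is optimal for $d=1$ and every $m\ge3$.

Taking $L=k$ gives a one-vs-one system that is not separable. The separability that Zheng et al. (2016) announce for certain one-vs-one implementations therefore does not extend to all of them.

Low accuracy plays no role in this example. Suppose the query reveals its class with probability $p<1$, and the classifier then answers correctly. The accuracy is at least $p$, while $\sigma_k$ and $\Delta_k$ are both multiplied by $1-p$.

### 5.2 A single spoiler

**Theorem 5.2.** *There are a population and a classifier such that, for every $k\ge3$,*
$$\sigma_k\le1,\qquad1-\Delta_k\le\frac{1+\log k}{k-1}.$$

**Proof.** Place the keys on a circle of length one. Find the shortest arc between consecutive keys and return its clockwise endpoint. Deleting a record other than the two endpoints merges two other arcs, so the answer is unchanged. There is thus at most one spoiler.

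By rotation invariance, each record wins with conditional probability $1/k$. Now fix the query and any score, and break its ties by key, which can only increase agreement. A record with score quantile $u$ is ranked first with probability $u^{k-1}$. With $u_0=k^{-1/(k-1)}$, the agreement probability is at most
$$k\int_0^1\min\{1/k,\ u^{k-1}\}\,du=u_0^k+1-u_0\le\frac1k+\frac{\log k}{k-1}.\qquad□$$

Theorems 4.3 and 5.2 place the threshold at exactly one spoiler. We have not determined the optimal dependence on $\gamma$ near that threshold, nor whether the term $1/k$ in Theorem 4.1 can be removed.
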